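# EXACT WORST-CASE RATIOS BETWEEN FIRST-FIT AND BEST-FIT PACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-fit and best-fit bin packing algorithms have the same worst-case ratio, 17/10, against an optimal packing. In 1974 Johnson, Demers, Ullman, Garey and Graham asked how such algorithms compare with each other on the same list. We settle the asymptotic question for this pair, and the answer is not symmetric. On every list, best-fit uses at most 4/3 times as many bins as first-fit, plus 17, and first-fit uses at most 3/2 times as many bins as best-fit, plus 5. Neither factor can be reduced. No deterministic on-line any-fit algorithm stays within an asymptotic factor below 4/3 of both, so best-fit is optimal in this sense and first-fit is not. We also show that the largest asymptotic factor by which deleting items can increase the number of best-fit bins is exactly 4/3.

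## 1. Introduction

In the bin packing problem, a list $L$ of items with sizes in $(0,1]$ is to be placed in bins of capacity 1. The least possible number of bins is $L^*$. The *level* of a bin is the total size of its contents, and its *gap* is 1 minus its level. Bins are indexed in the order in which they are opened. The two best known heuristics take the items in list order, and open a bin only when the current item fits in no open bin. Algorithms of this kind are called *any-fit*.

ALGORITHM 1 (First-fit). Among the bins with room for the item, choose the one of lowest index.

ALGORITHM 2 (Best-fit). Among the bins with room for the item, choose the one of highest level, breaking ties by lowest index.

Let $\mathrm{FF}(L)$ and $\mathrm{BF}(L)$ be the numbers of bins used. Johnson, Demers, Ullman, Garey and Graham [8] proved that both algorithms have asymptotic worst-case ratio 17/10. Dósa and Sgall [3], [4] later sharpened both upper bounds to $\lfloor 1.7L^*\rfloor$. Worst-case comparison with the optimum thus gives no reason to prefer either algorithm.

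Question (ii) of [8, §5] proposes comparing the algorithms directly. It is posed first for the versions that sort the list, and then for the other pairs. For algorithms $A$ and $B$, put

$$R(A,B)=\limsup_{k\to\infty}\ \max\{A(L)/k : B(L)=k\}.$$

Our results are the following.

1. $R(\mathrm{BF},\mathrm{FF})=4/3$.
2. $R(\mathrm{FF},\mathrm{BF})=3/2$.
3. Every deterministic on-line any-fit algorithm $A$ has $\max\{R(A,\mathrm{FF}),R(A,\mathrm{BF})\}\ge 4/3$. Best-fit attains this value.
4. If $L'$ is a *sublist* of $L$, obtained by deleting items and keeping the order of the rest, then $\mathrm{BF}(L')\le\frac43\mathrm{BF}(L)+17$. The factor 4/3 is needed even when only one item is deleted.

The lower bounds in (1) and (2) are not new. Examples with ratios 4/3 and 3/2 go back to Johnson's thesis [7]; see the survey [2]. To our knowledge, no upper bound below 17/10 was known in either direction. Anomalies, in which an easier list is packed into more bins, were studied by Graham [5] and Murgolo [10]. Albers, Khan and Ladewig [1] proved that best-fit is monotone when all sizes exceed 1/3. Result (4) gives the exact asymptotic size of its deletion anomaly for unrestricted sizes.

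We use the weighting method of [8]. We also cut the list at a last small item, a device similar to those used in the random-order analyses of Kenyon [9] and of Hebbar, Khan and Sreenivas [6]. Our weights depend on the history of both packings. The main new step is a matching between underfilled best-fit bins and later items that can pay for them.

Section 2 gives the examples, §3 the upper bound for first-fit, and §4 the upper bound for best-fit. We do not determine the ratios between the two sorted algorithms; see §5.

## 2. Lower bounds

We start with a list on which first-fit repeats the same mistake in every block.

**THEOREM 2.1.** *For every $n$ there is a list $L$ with $\mathrm{FF}(L)=3n$ and $\mathrm{BF}(L)=2n$.*

*Proof.* Choose $\frac13<y_1<x_1<y_2<\dots<y_n<x_n<\frac12$, and concatenate the blocks

$$x_i,\quad 1-y_i,\quad y_i,\quad 1-x_i \qquad (i=1,\dots,n).$$

Best-fit packs each block into two full bins. First-fit forms the bins $\{x_i,y_i\}$, $\{1-y_i\}$ and $\{1-x_i\}$. Their gaps are at most $x_i$, so no item of a later block enters them. ∎

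The ratio 4/3 has a different source. Let $n\ge3$, $\delta=1/(200n)$, $u_i=.36+i\delta$ and $v_i=.36-i\delta$. Let $K_n$ be the list $u_1,v_1,\dots,u_n,v_n$ followed by $n$ items of size $.28$.

**THEOREM 2.2.** *Every any-fit algorithm packs $K_n$ into $n$ bins, and uses $n+\lceil (n-2)/3\rceil$ bins if the first item is deleted.*

*Proof.* Any two of the $u_i,v_i$ fit together and no three do, so they are paired consecutively. On $K_n$ every pair has level $.72$ and takes one item of size $.28$. Without $u_1$, the pairs $\{v_i,u_{i+1}\}$ have level $.72+\delta$ and take none. Two items of size $.28$ join $v_n$, and the others go three to a bin. ∎

**THEOREM 2.3.** *If $A$ is a deterministic on-line any-fit algorithm, then $R(A,\mathrm{FF})\ge\frac43$ or $R(A,\mathrm{BF})\ge\frac43$. In particular, $R(\mathrm{BF},\mathrm{FF})\ge\frac43$.*

*Proof.* Present $.6,\ .7,\ .1,\ .3,\ .3$ and then twelve items of size $.36$. The bins opened for the first five items hold at most ten of the twelve, so any any-fit algorithm opens a further bin. The earlier gaps are then below $.36$. They are multiples of $.02$, and hence at most $.34$.

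After the twelve items, therefore, all gaps are at most $.34$, except possibly in one bin holding a lone $.36$. Call the state *odd* if that bin exists and *even* otherwise.

The first five items leave first-fit with two full bins, so it ends even. They leave best-fit with levels $.9,.8,.3$, so it ends odd. Let $B$ be the one whose state differs from that of $A$. Another item of size $.36$ reverses both states, so we may assume that $B$ is even and $A$ is odd.

Now append $K_n$. As in Theorem 2.2, $B$ opens $n$ more bins. Algorithm $A$ forms the pairs $\{v_i,u_{i+1}\}$ and has room for only a bounded number of the items of size $.28$. It uses at least $\frac43n-O(1)$ bins.

The last assertion follows because $R(\mathrm{BF},\mathrm{BF})=1$. ∎

## 3. First-fit upper bound

In this section and the next we compare a packing of a sublist $L'$ with a packing $Q$ of the whole list $L$. To keep them apart, we call the bins of $Q$ *boxes*. Members of $L$ are *elements*, and the word *item* is reserved for members of $L'$. Only items receive weight, but all elements count toward the levels of boxes. Time is position in $L$.

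An element is *large* if it exceeds 1/2. A nonempty bin or box is *light* while its level is at most 1/2. An any-fit packing never has two light bins at once, since the first element of the later one would have fit in the earlier one. We use this fact repeatedly.

**THEOREM 3.1.** *If an any-fit packing of $L$ has $q$ boxes, then $\mathrm{FF}(L')\le\frac32q+5$ for every sublist $L'$ of $L$.*

*Proof.* Call an item *short* if its size is in $(\frac12,\frac23)$ and it ends up alone in its first-fit bin. Let $\sigma$ be the arrival time of the first short item, or $\infty$ if there is none. Bins opened after $\sigma$ contain only items exceeding 1/3. Call an item *medium* if it lies in such a bin and that bin never receives a large item.

Give an item $x$ the weight

- $1$ if it is short;
- $\frac12$ if it is medium;
- $\frac32x$ if it is any other large item, or arrives before $\sigma$;
- $x$ otherwise.

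**CLAIM 3.1.1.** *All but at most four bins have weight at least 1.*

*Proof.* This is clear for a bin with a short item or an item of size at least 2/3. Any other bin with a large item $x$ contains a second item. If one such bin has level at most 3/4, then all items in later bins exceed 1/4. Hence all but one of these bins have level above 3/4, and weight at least $\frac32x+(\frac34-x)\ge1$.

Now consider the bins with no large item. Those opened after $\sigma$ contain two medium items, except for at most one light bin. For those opened before $\sigma$, look at the levels just before $\sigma$. If one is at most 2/3, all items then in later bins exceed 1/3, so a later bin of this kind with level at most 2/3 is light. Thus all but two already have level above 2/3, and weight above 1. ∎

**CLAIM 3.1.2.** *The total weight is at most $\frac32q+\frac7{12}$.*

*Proof.* An item $x$ that is not short weighs at most $\frac32x$. We therefore need only consider boxes containing a short item $\ell$. The other items of such a box have total size less than 1/2.

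If one of them arrives before $\sigma$, the box is light just before $\sigma$. There is at most one such box, and it weighs at most $\frac32+\frac14$.

In the remaining boxes, each item other than $\ell$ weighs its size, except for at most one medium item $x$. Without a medium item the box weighs at most 3/2. With one, it exceeds 3/2 by at most the length of the interval $[x,1-\ell]\subseteq[\frac13,\frac12]$. We show that no three of these intervals have a common point, so that their total length is at most 1/3.

Suppose three do. Each of the three medium items then fits with each of the three short items. By the first-fit rule, the bins of the medium items all precede the bins of the short items. Consider the moment just before the first of the three short items arrives. A medium item that has arrived lies in a light box, so at most one of the three has arrived. A medium item that has not arrived is the second item of a bin that is now light, so at most one has not arrived. This is a contradiction. ∎

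The claims give $\mathrm{FF}(L')-4\le\frac32q+\frac7{12}$, which proves the theorem. ∎

**COROLLARY.** $R(\mathrm{FF},\mathrm{BF})=3/2$.

## 4. Best-fit upper bound

Our proof needs three properties of the comparison packing $Q$.

(i) A box is opened only for an element that fits in no open box.

(ii) An element is put in a light box only if it fits in no box of lower index.

(iii) At every time, the elements of size at most 1/3 that lie in boxes of level at most 2/3 have total size at most 2/3.

The first two are essentially those used in the proof of Theorem 2.2 of [8].

**LEMMA 4.1.** *First-fit and best-fit packings satisfy* (i)–(iii).

*Proof.* Properties (i) and (ii) are immediate for first-fit. They hold for best-fit because every other open box is fuller than the light one.

For (iii), fix a time and consider the boxes of level at most 2/3. Under first-fit, only the first of them can contain an element of size at most 1/3. Under best-fit, list the elements in question in order of arrival. Suppose one raises the level of its box from $a$ to $b$. The next one fits in that box, so it is placed at a level of at least $b$. The intervals $(a,b)$ are therefore disjoint, and they lie in $(0,\frac23)$. ∎

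**THEOREM 4.2.** *If a packing of $L$ satisfies* (i)–(iii) *and has $q$ boxes, then $\mathrm{BF}(L')\le\frac43q+17$ for every sublist $L'$ of $L$.*

Here is the plan. We seek weights that give each box at most 12 and each bin at least 9, up to a bounded total error. The weight $12x$ would do if all bins had level at least 3/4. Suppose a bin has a lower level $h$, and a later item $x$ does not fit in it. If $x$ needs to keep only weight 3, it can give the bin $12x-3$, and the bin then has $12(h+x)-3>9$. The central claims, 4.2.5 and 4.2.6, show that there are enough such items.

*Proof.* Replace $L'$ by a shortest sublist of $L'$ on which best-fit uses the same number of bins.

**CLAIM 4.2.1.** *Every item arriving after the last item of a bin $X$ is larger than the final gap of $X$.*

*Proof.* Let the gap be $g$. Delete all items of size at most $g$ that arrive after the last item of $X$. Each of them fit in $X$, so best-fit had placed it in an open bin whose gap was already at most $g$.

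Compare the two runs from the completion of $X$ onward. By induction, each bin either has the same contents in both runs or has gap at most $g$ in both. Indeed, the retained items exceed $g$, so they have the same choices in both runs and are placed in the same way. The number of bins is unchanged. By minimality, nothing was deleted. ∎

This is the step that fails for first-fit, as the list of Theorem 2.1 shows.

*Classification of bins.* Let $\tau$ be the arrival time of the last item of size at most 1/4, with $\tau=0$ if there is none. Items arriving by time $\tau$ are *early*. The others are *late*, and they all exceed 1/4. A bin or box is *old* if it is open at time $\tau$, and *new* otherwise.

Apart from at most one bin that remains light, each new bin ends in one of three forms:

- one large item, called a *single* (we use this word for its bin as well);
- two items that are not large, called a *pair*;
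- three items, or a large item and one other.

The *span* of a pair is the time interval between its two arrivals. The bin is light during its span, so different pairs have disjoint spans. At most one pair has level at most 2/3, since by Claim 4.2.1 all items arriving after such a pair exceed 1/3.

*Classification of boxes.* Let $Z$ be the box that is light at time $\tau$, if there is one. Every other old box receives at most one late item, and that item is smaller than 1/2. If it exceeds 1/3, call it a *guest*. Call a box *tight* if it is

- an old box other than $Z$ that receives a late item of size at most 1/3; or
- a new box with three items; or
- a new box containing a single larger than 2/3 and a member of a pair.

The late items of tight boxes are also called *tight*. If a new box is not tight but contains a single and a second item, call the second item *poor*. A late item that is not tight, poor, a guest or a single is *plain*.

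The weights are as follows.

| Item $x$ | Weight |
|---|---|
| early, with $\frac12<x<\frac23$ | $3+6x$ |
| any other early item | $12x$ |
| tight | $12x$ |
| guest | $3+6x$ |
| poor | $3$ |
| single that is not tight | $9$ |
| plain | $6$ |

Every early item $x$ weighs at most $12x$. Every late item weighs at least 3, and every large item at least 6.

**CLAIM 4.2.2.** *The total weight is at most $12q+20$.*

*Proof.* A tight box, or a box with no late item, weighs at most 12. A new box that is not tight has at most two items, and weighs at most $9+3$ or $6+6$. The box $Z$ has early weight at most 6 and late weight at most 18, an excess of at most 12.

A box with a guest $b$ has level less than 2/3 at time $\tau$. By (iii), the items of size at most 1/3 in all such boxes together weigh at most 8. Each such box has at most one other early item $x$. If $x\le\frac12$, then $x$ and $b$ each weigh at most 6. Otherwise $\frac12<x<\frac23$, and together they weigh $6+6(x+b)\le12$. ∎

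Call an item *leading* if it lies in a new box and another item enters that box after it.

**CLAIM 4.2.3.**

(a) *A leading item is larger than every item that afterwards enters a box of lower index. In particular, it is larger than every later guest.*

(b) *If a new box contains a single and another item, the other item is leading, and the box is light until the single arrives.*

(c) *While a new box $Y$ is light, every other open tight box has lower index than $Y$.*

*Proof.* (a) The item and its successor in the box both exceed 1/4. The box was therefore empty or light when the item arrived. By (i) and (ii), the item fit in no box of lower index.

(b) The other item fits in the gap of the single's bin. By Claim 4.2.1 it arrives before the single. The box is light as long as it has room for a large item.

(c) Old boxes precede $Y$. A new tight box is opened by an element that is not large: this is clear if it has three items, and follows from (b) otherwise. Such an element cannot open a box while $Y$ is light. ∎

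Call a bin *needy* if it is a single or a pair, all its items are tight, and its level exceeds 2/3. Every tight single is needy.

**CLAIM 4.2.4.** *The needy bins can be numbered $X_1,\dots,X_m$ so that each is complete before the next is opened.*

*Proof.* Spans are disjoint, so we need only exclude a needy single $\ell$ arriving between the items $x$ and $y$ of a needy pair, where $x$ comes first.

Let $p$ be the other item in the box of $\ell$. Since $\ell$ opened a bin, $x+\ell>1$, and hence $x>p$. The item $p$ arrives before $\ell$, so it is neither $x$ nor $y$. It belongs to another pair, and therefore arrives before $x$.

When $x$ arrives, the box of $p$ is light and $x$ enters a different tight box. By Claim 4.2.3(c) that box has lower index. By part (a), $p>x$, a contradiction. ∎

Let $T$ be the set of all late items in boxes that contain an item of a needy bin. All members of $T$ are tight. Let $\tau'$ be the arrival time of the last guest, with $\tau'=\tau$ if there is none. By Claim 4.2.3(a),

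$$\text{every leading item arriving before }\tau'\text{ exceeds }1/3. \tag{$*$}$$

Count a large item as two *units* and any other item as one. The late items of a tight box then make up three units if the box is new, and one unit if it is old.

**CLAIM 4.2.5.** *Let $t>\tau$. Suppose the members of $T$ arriving at time $t$ or later form a set $S$ of $u$ units. If $t\le\tau'$, or if $u$ is divisible by 3, then $S$ has total size at most $u/3$.*

*Proof.* First let $t\le\tau'$. An old box contributes to $S$ at most one item, of size at most 1/3. Suppose a new box contributes $r\ge1$ units. Its items outside $S$ are leading and are not large. There are $3-r$ of them, and each exceeds 1/3 by $(*)$. The contribution therefore has size at most $r/3$.

Now let $u$ be divisible by 3. We divide $S$ into groups of three units, each of size at most 1. A box contributing three units supplies such a group.

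Let $Y_1,\dots,Y_k$, in order of index, be the boxes contributing one unit, and let $z_1,\dots,z_k$ be their contributions. All these boxes are open before time $t$.

A box contributing two units is light just before time $t$, so there is at most one, say $Y$. If it exists, then $k\equiv1\pmod3$, and $Y_k$ precedes $Y$ by Claim 4.2.3(c). The item already in $Y$ is larger than $z_k$ by part (a). Thus $z_k$ and the contribution of $Y$ form a group of size at most 1.

In either case, the number of $z_i$ remaining is divisible by 3. Divide them into consecutive tri $z_i,z_{i+1},z_{i+2}$. If $Y_{i+2}$ is old, then all three boxes are old, and each item is at most 1/3. If it is new, it already holds two leading items, each larger than both $z_i$ and $z_{i+1}$. These two fit together with $z_{i+2}$, so $z_i+z_{i+1}+z_{i+2}<1$. ∎

Call a member of $T$ *exempt* if it exceeds 1/3, arrives before $\tau'$, and forms a pair with a guest. Call a member of $T$ a *donor* if it is neither exempt nor in a needy bin. Donors and exempt items count one unit each, and a needy bin counts two.

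**CLAIM 4.2.6.** *Let $d_i$ be the number of donors arriving after $X_i$ is opened. Then $d_i\ge m-i-1$ for all $i$.*

*Proof.* Suppose not, and take the largest $i$ for which the inequality fails. Then $i\le m-2$. Since $d_i\ge d_{i+1}\ge m-i-2$, we have $d_i=m-i-2$.

Let $t$ be the opening time of $X_i$, and define $S$ as in Claim 4.2.5. By Claim 4.2.4, $S$ consists of the contents of $X_i,\dots,X_m$, together with $d_i$ donors and some number $e$ of exempt items. It has

$$u=2(m-i+1)+d_i+e=3(m-i)+e$$

units.

For $1\le r\le d_i$, the choice of $i$ gives $d_i-d_{i+r}\le r-1$. The $r$th donor of $S$ therefore arrives after $X_{i+r}$ is opened, and so after $X_{i+r-1}$ is complete. By Claim 4.2.1, this donor and the contents of $X_{i+r-1}$ have total size greater than 1.

Three needy bins are left over, each of level above 2/3. The total size of $S$ thus exceeds

$$d_i+2+e/3=u/3.$$

If $e>0$ then $t\le\tau'$, and if $e=0$ then $u$ is divisible by 3. Both cases contradict Claim 4.2.5. ∎

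*Transfer of weight.* For each $i\le m-3$, assign to $X_i$ the $(m-i-2)$th donor counted from the end of the list. Call it $x$. Since $d_{i+1}\ge m-i-2$, it arrives after $X_i$ is complete. Move weight $12x-3$ from $x$ to $X_i$. By Claim 4.2.1, $X_i$ now has weight greater than 9. The total weight is unchanged, and every late item still weighs at least 3.

It remains to check the other bins. The *shortfall* of a bin is the amount, if any, by which its weight is less than 9.

**CLAIM 4.2.7.** *With at most two bins set aside, the old bins have total shortfall at most 3.*

*Proof.* Set aside the bin that receives the item arriving at $\tau$, and the bin that is light at time $\tau$. Every other old bin has early weight at least 6. If it receives a late item, it has no shortfall.

Otherwise its gap $g$ is less than 1/4, by Claim 4.2.1. It can then have a shortfall only if it contains an item $x\in(\frac12,\frac23)$. Let $f$ be the total size of its other items. Its weight is

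$$3+6x+12f=9-6(g-f).$$

Divide the bins with $f<g$ into two families.

In the first family, $x$ is not the first item of its bin. Order these bins by index. The first item of a later bin did not fit in an earlier one. Hence the later bin's $f$ exceeds the earlier bin's $g$.

In the second family, $x$ is first. Order these bins by the times at which their levels pass 3/4. Consider the item that takes a later bin past 3/4. An earlier bin was fuller at that time, so this item did not fit in it. Again the later $f$ exceeds the earlier $g$.

Within each family, the intervals $(f,g)$ are thus disjoint subsets of $(0,\frac14)$. The total shortfall is at most $2\cdot6\cdot\frac14=3$. ∎

**CLAIM 4.2.8.** *With at most twelve bins set aside, the new bins have total shortfall at most 3/2.*

*Proof.* Set aside the bin that remains light, the last three needy bins, and the pair of level at most 2/3. These are at most five bins.

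There is no shortfall in any of the following:

- a bin with three items, or with a large item and another;
- a remaining single;
- a remaining pair of two tight items, since it is needy;
- a pair containing a plain item;
- a pair of two guests.

Two cases are left.

*Case 1. The pair contains a poor item and no plain item.* Let $p_1,p_2,\dots$ be all the poor items that lie in pairs, in order of arrival. Let $\ell_i$ be the single in the box of $p_i$. That box is not tight, so $\ell_i\le\frac23$. By Claim 4.2.3(b), and because only one box is light at a time, the arrival order is $p_1,\ell_1,p_2,\ell_2,\dots$.

No pair has the form $\{p_i,p_j\}$ with $i<j$. Otherwise $p_i$ would be alone in its bin when $\ell_i$ arrived, and $\ell_i$ would not have opened a bin.

Set aside the pair of $p_1$, and the pair whose span contains the arrival of $\ell_1$. Every remaining pair of this case arrives entirely after $\ell_1$. By Claim 4.2.1, all items arriving after $\ell_1$ exceed $1-\ell_1\ge\max\{p_1,\frac13\}$. By Claim 4.2.3(a), none of them is a guest. Each remaining pair therefore contains a tight item that arrives after $\ell_1$.

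Such an item exceeds 1/3, so its box is new. Every new tight box contains an item in $(\frac14,\frac13]$, and that item must precede $\ell_1$. When $\ell_1$ arrives, the box has level below 2/3, since it later takes an item exceeding 1/3. By (iii) there are at most two such boxes, and each receives at most two more items. We can thus set aside all the pairs of Case 1, at most $2+4=6$ bins.

*Case 2. The pair consists of a guest $b$ and a tight item $v$.* If $v$ arrives after $\tau'$, the bin is light at time $\tau'$. Set this one bin aside, and assume that $v$ arrives before $\tau'$.

We show that $v$ is not a donor. Suppose it is. It is then not exempt, so $v\le\frac13$. Its box contains an item $y\ne v$ of a needy bin, and is therefore new. By $(*)$, $v$ is not leading. The box is tight, so by Claim 4.2.3(b) it has three items $x,y,v$, of which $v$ is last. By $(*)$ again, $x>\frac13$.

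Now $y$ belongs to another pair and precedes $v$. Since spans are disjoint, it also precedes $b$. Claim 4.2.3(a) gives $y>b$, and hence

$$b+v<y+v\le1-x<\tfrac23.$$

But the pair of level at most 2/3 has already been set aside.

Thus $v$ keeps its weight. Writing $g=1-b-v$ for the gap, the pair weighs

$$3+6b+12v=9-6(g-v).$$

By Claim 4.2.1, both items of every later pair exceed $g$. The nonempty intervals $(v,g)$ are therefore disjoint, and they lie in $(\frac14,\frac12)$. The total shortfall is at most 3/2. In all we have set aside at most $5+6+1=12$ bins. ∎

Combining Claims 4.2.2, 4.2.7 and 4.2.8, we obtain

$$9\bigl(\mathrm{BF}(L')-14\bigr)-\tfrac92\le12q+20.$$

Hence $\mathrm{BF}(L')\le\frac43q+17$, and Theorem 4.2 is proved. ∎

**COROLLARY.** *For every list $L$ and every sublist $L'$ of $L$,*

$$\mathrm{BF}(L')\le\tfrac43\min\{\mathrm{FF}(L),\mathrm{BF}(L)\}+17.$$

Together with Theorems 2.2 and 2.3, this gives results (1), (3) and (4) of §1.

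## 5. Concluding remarks

The other two algorithms of [8], FFD and BFD, sort the list into nonincreasing order before packing it. Their ratios to the unsorted algorithms follow readily from that paper. For $A\in\{\mathrm{FF},\mathrm{BF}\}$ and $D\in\{\mathrm{FFD},\mathrm{BFD}\}$,

$$R(D,A)=\tfrac{11}9,\qquad R(A,D)=\tfrac{17}{10}.$$

The upper bounds are the bounds of [8] against $L^*$.

For the first lower bound, take the 11/9 example of [8, Theorem 3.1], whose optimal bins are all full, and present it one optimal bin at a time. Then $A$ packs it optimally.

For the second, take the list constructed in [8, Theorem 2.1], on which $A$ uses $1.7k$ bins. It has $k$ items near each of 1/2, 1/3 and 1/6, and admits $k-1$ disjoint feasible triples with one item of each kind. Algorithm $D$ puts one item of each of the first two kinds in each of $k$ bins, leaving room in each for at most one more. If an item $a$ opened bin $k+2$, the third-kind items of size at least $a$ would outnumber by at least two the original gaps able to hold them. The $k-1$ triples rule this out.

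Ten of the twelve ordered ratios among the four algorithms are thus determined. We leave the following questions open.

(i) What are $R(\mathrm{BFD},\mathrm{FFD})$ and $R(\mathrm{FFD},\mathrm{BFD})$? The examples of [8] give the lower bounds 10/9 and 11/10.

(ii) By what asymptotic factor can deleting items increase the number of first-fit bins? Theorems 2.2 and 3.1 place it between 4/3 and 3/2.

(iii) Does Theorem 4.2 hold when the comparison packing is an arbitrary any-fit packing? Our proof uses both (ii) and (iii) of §4.

## References

[1] S. Albers, A. Khan and L. Ladewig, *Best Fit bin packing with random order revisited*, Algorithmica, 83 (2021).

[2] E. G. Coffman, Jr., M. R. Garey and D. S. Johnson, *Approximation algorithms for bin packing: a survey*, in Approximation Algorithms for NP-Hard Problems, D. Hochbaum, ed., PWS, Boston, 1996.

[3] G. Dósa and J. Sgall, *First Fit bin packing: a tight analysis*, Proc. STACS, 2013.

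[4] G. Dósa and J. Sgall, *Optimal analysis of Best Fit bin packing*, Proc. ICALP, 2014.

[5] R. L. Graham, *Bounds on multiprocessing anomalies and related packing algorithms*, Proc. Spring Joint Computer Conference, 1972.

[6] A. Hebbar, A. Khan and K. V. N. Sreenivas, *Bin packing under random-order: breaking the barrier of 3/2*, Proc. SODA, 2024; arXiv:2401.04714.

[7] D. S. Johnson, *Near-optimal bin packing algorithms*, Ph.D. thesis, Massachusetts Institute of Technology, 1973.

[8] D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey and R. L. Graham, *Worst-case performance bounds for simple one-dimensional packing algorithms*, SIAM J. Comput., 3 (1974), pp. 299–325.

[9] C. Kenyon, *Best-fit bin-packing with random order*, Proc. SODA, 1996.

[10] F. D. Murgolo, *Anomalous behavior in bin packing algorithms*, Discrete Appl. Math., 21 (1988).
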